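# A Sharp Computational Threshold for the Generating Functional Analysis of Iterative Soft Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the large system limit, the error of approximate message passing (AMP) follows a one-dimensional map and can be computed in polynomial time. The iterative shrinkage-thresholding algorithm (IST) has no Onsager correction. The generating functional analysis (GFA) gives its error through multiple integrals, whose direct evaluation takes time exponential in the number $t$ of stages. We ask whether an approximation scheme can remove this cost, and we find a sharp threshold. Let $1/c$ be the step size, $\delta$ the compression rate, and $c_*=(1+\delta^{-1/2})^2/2$. For $c\ge c_*$, a Monte Carlo solver approximates the mean squared error of every threshold schedule in polynomial time. For $c<c_*$, which includes the unit step, it is #P-hard to approximate this error even within a factor exponential in $t$.

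## I. Introduction

The subject of this paper is the cost of predicting an iterative algorithm for compressed sensing. A sparse vector $\boldsymbol x_0\in\mathbb R^N$ is to be recovered from

$$\boldsymbol y=A\boldsymbol x_0+\boldsymbol\omega, \tag{1}$$

where $A$ is a known $M\times N$ matrix, $\boldsymbol\omega$ is noise, and the compression rate $\delta=M/N$ is below one.

Donoho, Maleki and Montanari introduced AMP together with state evolution (SE), a scalar recursion for its mean squared error (MSE) [1]. Bayati and Montanari proved that SE is exact [2]. For the older IST [3], Mimura derived the corresponding equations by GFA [4]. They describe a scalar process with colored noise and a retarded self-interaction. Such equations, also called dynamical mean-field equations, have since been proved for general first order methods [5]–[7].

Mimura estimated the cost of solving his equations up to stage $t$ as $O(t^2e^t)$, and suggested that long times call for approximation schemes. Monte Carlo schemes in the style of Eissfeller and Opper [8] are in common use [9], and fast solvers exist when the equations close on the two-time functions [10]. We know of no guarantee that is polynomial in $t$ for the equations of IST, and of no lower bound. The general finite-size estimates [7], [11] deteriorate at least exponentially in $t$, so they do not justify simulating a system of polynomial size instead. Complexity results for other mean-field problems [12], [13] do not cover this one.

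We therefore ask whether the large-system error of IST can be approximated in polynomial time. The model, the step size and the soft threshold function are fixed, and the only input is the list of threshold levels. The answer changes at $c_*$, the stability limit of the gradient step. On one side, a regularized Eissfeller–Opper scheme provably works. On the other side, even a very crude prediction is as hard as counting the solutions of a Boolean formula. The picture resembles the computational transition of the hard-core model [14], [15], although the proofs are unrelated.

Section II fixes the model and the algorithms. Section III states the results, Section IV applies them to the settings of [4], and Section V summarizes. The proofs are in the Appendix.

## II. Settings and Algorithms

We use the model of [4]. The entries of $\boldsymbol x_0$ are i.i.d. copies of a variable $x_0$ that is standard normal with probability $\rho$ and zero otherwise. The entries of $A$ are i.i.d. $\mathcal N(0,1/M)$, and $\boldsymbol\omega\sim\mathcal N(\boldsymbol 0,\sigma_\omega^2I)$. These three objects are independent. The parameters

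$$0<\rho\le1,\qquad 0<\delta<1,\qquad \sigma_\omega^2\ge0,\qquad c\ge1$$

are fixed rational numbers. Constants $C$, and those implicit in $O(\cdot)$, depend only on them.

The soft threshold is $\eta(u;\theta)=\operatorname{sign}(u)\max(|u|-\theta,0)$, applied componentwise. A *schedule* is a list $\theta_0,\dots,\theta_{t-1}$ of nonnegative rational numbers written in binary.

**Definition 1.** IST starts at $\boldsymbol x^{(0)}=\boldsymbol 0$ and computes

$$\boldsymbol x^{(s+1)}=\eta\big(\boldsymbol x^{(s)}+c^{-1}A^\top\boldsymbol z^{(s)};\theta_s\big),\qquad \boldsymbol z^{(s)}=\boldsymbol y-A\boldsymbol x^{(s)}.\qquad\square \tag{2}$$

**Definition 2.** AMP is (2) with $c=1$ and with the Onsager correction $M^{-1}\|\boldsymbol x^{(s)}\|_0\,\boldsymbol z^{(s-1)}$ added to $\boldsymbol z^{(s)}$. $\square$

For either algorithm, $\sigma_t^2$ denotes the limit in probability of $N^{-1}\|\boldsymbol x_0-\boldsymbol x^{(t)}\|_2^2$ as $N\to\infty$ with $\delta$ and the schedule fixed. For AMP, SE gives $\sigma_0^2=\rho$ and

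$$\sigma_{s+1}^2=\mathbb E\Big[\eta\big(x_0+(\sigma_\omega^2+\sigma_s^2/\delta)^{1/2}\chi;\theta_s\big)-x_0\Big]^2,$$

where $\chi$ is an independent standard normal [2]. The right side has a closed form in terms of the error function, and the map $\sigma_s\mapsto\sigma_{s+1}$ is $\delta^{-1/2}$-Lipschitz. Hence $k$ digits of the MSE of AMP can be computed in time polynomial in $k$ and the size of the schedule. From now on, $\sigma_t^2$ refers to IST.

## III. Analysis

We start from the result of GFA.

**Definition 3.** The *effective process* is given by $x^0=0$ and

$$x^{s+1}=\eta\Big(x^s+v^s+c^{-1}\sum_{r\le s}K^{sr}(x_0-x^r);\ \theta_s\Big). \tag{3}$$

Here $K=(I+(c\delta)^{-1}G)^{-1}$. The response function is $G^{sr}=\mathbb E[\partial x^s/\partial v^r]$ for $r<s$ and zero otherwise. The noise $v$ is centered Gaussian, independent of $x_0$, with covariance $c^{-2}KDK^\top$, where

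$$D^{sr}=\sigma_\omega^2+\delta^{-1}\mathbb E[(x_0-x^s)(x_0-x^r)].\qquad\square$$

For every fixed schedule, the empirical law of $(x_{0,n},x_n^{(0)},\dots,x_n^{(t)})$, $n\le N$, converges in probability to the law of $(x_0,x^0,\dots,x^t)$, weakly and with second moments. In particular $\sigma_t^2=\mathbb E(x_0-x^t)^2$. The equations are those of Proposition 1 of [4], with the factors of the covariance written in causal order. The convergence is a special case of the theorems on first order methods with Lipschitz updates in [6, Theorem 3.2] and [7, Section 3].

We first remove the memory from (3) by passing to a Hilbert space. Take a probability space that carries $x_0$ and standard normals $\zeta,\chi_1,\chi_2,\dots$, all independent, and whose $L^2$ space $\mathcal H$ is separable. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for its inner product and norm.

Let $\mathcal G$ be the closed span of $\zeta,\chi_1,\chi_2,\dots$, and let $P$ be the orthogonal projection onto $\mathcal G$. Let $\ell$ be *any* linear isometry from $\mathcal H$ onto the closed span of the $\chi_i$. Put

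$$W=I+\delta^{-1/2}(\ell+\ell^*)+\delta^{-1}P,\qquad B=I-c^{-1}W,\qquad h=c^{-1}(Wx_0+\sigma_\omega\zeta),$$

and

$$c_*=\tfrac12(1+\delta^{-1/2})^2,\qquad \mu=\max(1,\,2c_*/c-1).$$

**Proposition 1.** For every choice of $\ell$, the recursion

$$x^0=0,\qquad x^{s+1}=\eta(Bx^s+h;\theta_s) \tag{4}$$

realizes the effective process, and each $Bx^s+h$ is a function of $x_0,\zeta,\chi_1,\chi_2,\dots$ alone. Moreover $\|B\|\le\mu$. $\square$

Proposition 1 is a tool. Writing a Gaussian matrix as an isometry plus its adjoint is familiar from free probability [16], and related descriptions of mean-field limits appear in [17], [18]. The next two propositions are the results of this paper.

**Proposition 2.** Let $c\ge c_*$. There is a randomized algorithm that, given a schedule and $\varepsilon>0$, returns $\sigma_t^2$ within additive error $\varepsilon$ with probability at least $3/4$. Its running time is polynomial in $1/\varepsilon$ and the size of the schedule. $\square$

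**Proposition 3.** Let $c<c_*$. There is a constant $\alpha>0$ for which the following problem is #P-hard under polynomial-time Turing reductions: given a schedule of length $t$, return a number within a factor $2^{\alpha t}$ of $1+\sigma_t^2$.

Conversely, for every $c$, a #P oracle suffices to compute $\sigma_t^2$ within $2^{-k}$ in time polynomial in $k$ and the size of the schedule. $\square$

Thus, unless $\mathrm{BPP}=\mathrm P^{\#\mathrm P}$, a polynomial-time approximation scheme for the GFA equations exists if and only if $c\ge c_*$. The factor in Proposition 3 is optimal up to the value of $\alpha$, because $1\le1+\sigma_t^2\le2^{O(t)}$ always holds.

Since $c_*>2$, the unit step lies on the hard side for every $\delta$. At $c=1$, deleting the Onsager correction from AMP therefore turns a polynomial-time prediction problem into one that is equivalent to #P.

Proposition 2 uses the freedom in $\ell$. We choose $\ell$ after the solver has run, so that the computed process becomes an approximate orbit of (4).

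The schedules for Proposition 3 have three phases:

1. The instability and one high threshold create a *spike*, a very large estimate supported on very few components.
2. The spike acts on the other components through a persistent Gaussian field. Small changes of the thresholds make components near the threshold test the facets of a polytope. The retarded self-interaction records the volume of this polytope in the low digits of the norm of the spike.
3. The self-interaction amplifies a chosen digit until it determines the order of magnitude of the MSE.

## IV. Examples

The experiments in [4] use three parameter sets. The successful one has $(\delta,c)=(0.5,3)$. Here $c_*\approx2.914$, so Proposition 2 applies. The oscillating and the diverging ones have $(\delta,c)=(0.8,1)$. Here $c_*\approx2.243$, so Proposition 3 applies.

Two limits of these statements should be noted. First, Proposition 3 is a worst-case result. Its schedules produce exponentially large errors and rely on exponentially rare components, and it does not show that the particular schedules of [4] are hard. Second, Proposition 2 takes the schedule as given. If the thresholds are computed from the predicted MSE, as in [4], the feedback may amplify the error of the solver. We do not analyze this effect.

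## V. Summary

We determined when the large-system error of iterative soft thresholding can be predicted efficiently. For $c\ge c_*$, the multiple integrals of GFA can be replaced by polynomially many samples. For $c<c_*$, no scheme that works for all schedules runs in polynomial time unless $\mathrm{BPP}=\mathrm P^{\#\mathrm P}$. The threshold depends on neither the signal density nor the noise level. The complexity for a constant threshold level with $c<c_*$ remains open.

## Appendix

A term $O(\varepsilon)$ added to a random variable denotes a variable of $L^2$ norm $O(\varepsilon)$. We often use that $\eta$ is 1-Lipschitz in each argument, that $u-\eta(u;\theta)$ is $u$ clipped to $[-\theta,\theta]$, and that

$$\|\eta(Y;\theta)\|\le\|Y\|_4^2/\theta. \tag{5}$$

### A. Proof of Proposition 1

Since $P=\ell\ell^*+\zeta\otimes\zeta$, we have

$$W=(I+\delta^{-1/2}\ell)(I+\delta^{-1/2}\ell)^*+\delta^{-1}\zeta\otimes\zeta\succeq0.$$

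The triangle inequality gives $\|W\|\le2c_*$. Hence $\|B\|\le\mu$.

Put $e^s=x_0-x^s$. We construct (3) stage by stage, taking

$$z^s=\sum_{r\le s}K^{sr}e^r,\qquad cv^s=\sum_{r\le s}K^{sr}\big(\delta^{-1/2}\ell e^r+\sigma_\omega\zeta\big).$$

Then $v^s\in\mathcal G$, and $v$ has the required covariance. Gaussian integration by parts gives $Px^s=\sum_rG^{sr}v^r$. Applying $\ell^*$ gives $\ell^*x^s=c^{-1}\delta^{-1/2}\sum_rG^{sr}z^r$. Also $Px_0=\ell^*x_0=0$. The identity $K=I-(c\delta)^{-1}GK$ now yields

$$z^s=e^s+\delta^{-1/2}\ell^*e^s,\qquad cv^s=\delta^{-1/2}\ell e^s+\sigma_\omega\zeta+\delta^{-1}Pe^s.$$

The argument of $\eta$ in (3) is therefore $x^s+c^{-1}(We^s+\sigma_\omega\zeta)=Bx^s+h$. By (3), it is a function of $x_0$ and $v$. $\square$

### B. Proof of Proposition 2 and of the converse in Proposition 3

**Lemma 1.** For every schedule and every $s\le t$, we have $\|x^s\|_4\le\Upsilon:=Ct^2\mu^{2t}$.

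*Proof.* Consider the finite system and condition on the support of $\boldsymbol x_0$. We may assume that the support and its complement are each empty or of size proportional to $N$. The remaining randomness is a standard Gaussian vector $\boldsymbol g$, formed by $\sqrt MA$, the nonzero signal entries and the normalized noise.

Let $\Omega_N$ be the set where $\|A\|^2\le2c_*+c/t$ and $\|\boldsymbol x_0\|_2+\|\boldsymbol\omega\|_2\le C\sqrt N$. Its probability tends to one. On $\Omega_N$ we have $\|I-A^\top A/c\|\le\mu+1/t$, and so $\|\boldsymbol x^{(s)}\|_2\le Ct\mu^t\sqrt N$. For two points $\boldsymbol g,\boldsymbol g'\in\Omega_N$,

$$\|\boldsymbol x^{(s+1)}-\boldsymbol x'^{(s+1)}\|_2\le(\mu+1/t)\|\boldsymbol x^{(s)}-\boldsymbol x'^{(s)}\|_2+Ct\mu^t\|\boldsymbol g-\boldsymbol g'\|_2.$$

Thus every component $x_n^{(s)}$ is Lipschitz on $\Omega_N$ with constant $\Upsilon_0=Ct^2\mu^{2t}$.

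Components are exchangeable within the support and within its complement. By the norm bound and Markov's inequality, the set $\Omega_N\cap\{|x_n^{(s)}|\le C\Upsilon_0\}$ has probability at least $1/2$. Gaussian isoperimetry gives

$$\Pr\big(\Omega_N\cap\{|x_n^{(s)}|>(C+r)\Upsilon_0\}\big)\le e^{-r^2/2}\qquad(r>0).$$

This tail bound passes to the limit law of $x^s$. $\square$

*The solver.* Fix $0<\lambda<1$. We build variables $\hat x^s$ and Gaussians $w^s$, starting from $\hat x^0=0$. Put $\hat e^s=x_0-\hat x^s$. At stage $s$, the variable $\hat x^s$ is a known function of $x_0,\zeta,w^0,\dots,w^{s-1}$. We then do the following.

1. Estimate $\langle\hat e^s,\hat e^r\rangle$ for $r\le s$, $\langle\hat e^s,w^r\rangle$ for $r<s$, and $\langle\hat e^s,\zeta\rangle$, each within $\lambda^2/(2t)$.
2. Enter the first group of estimates as row and column $s$ of a matrix $\hat D$, and add $\lambda^2$ to the new diagonal entry. Use Cholesky factorization and the new variable $\chi_{s+1}$ to define $w^s$, so that $(w^0,\dots,w^s)$ has covariance $\hat D$.
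3. Let $\pi$ be the inverse of the leading $s\times s$ block of $\hat D$ applied to the second group of estimates. Let $\pi_\zeta$ be the last estimate. Set

$$\hat u^s=\hat x^s+\frac1c\Big[\hat e^s+\frac{w^s+\sum_r\pi_r\hat e^r}{\sqrt\delta}+\frac{\pi_\zeta\zeta+\sum_r\pi_rw^r}{\delta}+\sigma_\omega\zeta\Big].$$

4. Let $\hat x^{s+1}$ be $\eta(\hat u^s;\theta_s)$ clipped to $[-\Upsilon^2/\lambda,\Upsilon^2/\lambda]$.

The output is an estimate of $\|\hat e^t\|^2$ to the same accuracy.

*Its error.* Suppose that all estimates are accurate, and regard them as fixed numbers. Then $\hat D$ is the Gram matrix of the $\hat e^s$ plus a matrix $E$ with $\frac12\lambda^2I\preceq E\preceq2\lambda^2I$. In particular, steps 2 and 3 are well defined.

Enlarge the probability space by an independent vector $(\xi^s)_{s<t}\sim\mathcal N(0,E)$. The variables $\hat e^s+\xi^s$ have Gram matrix exactly $\hat D$. We can therefore choose $\ell$ so that

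$$\ell(\hat e^s+\xi^s)=w^s\qquad(s<t).$$

Let $x^s$ solve (4) for this $\ell$, and let $\Pi$ be the conditional expectation that averages over $\xi$. By Proposition 1, $\Pi(Bx^s+h)=Bx^s+h$.

Let $\bar\pi,\bar\pi_\zeta$ be the values that step 3 would give with the same $\hat D$ but exact inner products $\langle\hat e^s,w^r\rangle$ and $\langle\hat e^s,\zeta\rangle$. Since $\hat e^s$ depends only on $x_0,\zeta,w^0,\dots,w^{s-1}$,

$$P\hat e^s=\bar\pi_\zeta\zeta+\sum_r\bar\pi_rw^r,\qquad \Pi\ell^*\hat e^s=\sum_r\bar\pi_r\hat e^r,\qquad \ell\hat e^s=w^s+O(\lambda).$$

The bound $\hat D\succeq\frac12\lambda^2I$ gives $\|\sum_r(\pi_r-\bar\pi_r)w^r\|\le\lambda$. The same holds with $\hat e^r$ in place of $w^r$, because $E\succeq0$. Hence

$$\hat u^s=\Pi(B\hat x^s+h)+O(\lambda).$$

By (5) and Lemma 1, the clipping in step 4 would change $x^{s+1}$ by at most $\lambda$ in norm. It follows that $\|\hat x^{s+1}-x^{s+1}\|\le\mu\|\hat x^s-x^s\|+C\lambda$, and therefore

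$$\big|\,\|\hat e^t\|-\sigma_t\big|\le Ct\mu^t\lambda. \tag{6}$$

Since also $\sigma_t\le Ct\mu^t$, the choice $\lambda=\varepsilon/(Ct^2\mu^{2t})$ gives $\sigma_t^2$ within $\varepsilon$.

*Its cost.* The coefficients above have magnitude at most $2^{\mathrm{poly}(t,\log(1/\lambda))}$. The same kind of bound holds for the Lipschitz constant of $\hat x^s$ as a function of $x_0,\zeta,\chi_1,\dots,\chi_s$. Polynomially many bits therefore suffice for all arithmetic.

If $c\ge c_*$, then $\mu=1$. Because of the clipping, every product averaged by the solver has variance polynomial in $t/\varepsilon$. We use fresh samples at each stage. Chebyshev's inequality and a union bound over the $O(t^2)$ estimates prove Proposition 2.

For general $c$, take $\varepsilon=2^{-k}$. Each required expectation can be computed to the required accuracy by a Riemann sum with exponentially many terms, each computable in polynomial time. After the terms are rounded and scaled to integers, the sum is a difference of two #P values. This is the usual reduction of integration to counting [19], and it proves the converse in Proposition 3. $\square$

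### C. Proof of hardness in Proposition 3

Given positive integers $q_1,\dots,q_n,R$ in binary, let

$$Q_R=\Big\{y\in\mathbb R^n:\ 0\le y_i\le q_i,\ \sum_iy_i\le R\Big\}.$$

Up to a rescaling of the axes, this is a unit cube cut by one half-space. Dyer and Frieze proved that computing its volume is #P-hard [20]. We reduce from this problem. We may assume $n\ge2$. Let $m$ be an integer that exceeds both the input length and a large constant.

Put $\tau=2^{-C_1m^7}$, where the integer constant $C_1$ is chosen last. Call a quantity *negligible* if it is at most $2^{Cm^7}\tau^{1/C}$ for some $C$ independent of $C_1$. By taking $C_1$ large, we can make the negligible quantities below smaller than $2^{-C_2m^7}$ for any prescribed $C_2$.

#### 1) Spikes

Write $B=\beta_0I-\beta_1(\ell+\ell^*)-\beta_2P$, where $\beta_0=1-1/c$, $\beta_1=1/(c\sqrt\delta)$ and $\beta_2=1/(c\delta)$. Put $\gamma=\beta_0^2+\beta_1^2$. For $x\perp\mathcal G$ we have $Px=\ell^*x=0$, so

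$$Bx=\beta_0x-\beta_1\ell x,\qquad B^2x=\gamma x-\beta_1(2\beta_0-\beta_2)\ell x+\beta_1^2\ell^2x.$$

Let $V=\gamma^{-1}B^2-I$. For $x,x'\perp\mathcal G$ we have $\langle\ell x,\ell^2x'\rangle=\langle x,\ell x'\rangle=0$. Hence there is an explicit constant $\nu>0$ with

$$Vx\in\mathcal G,\qquad\langle Vx,Vx'\rangle=\nu^2\langle x,x'\rangle\qquad(x,x'\perp\mathcal G). \tag{7}$$

Let $\mathcal E$ be an event of probability at most $p\le1/2$. If $Y\in\mathcal G$ and $X$ vanishes outside $\mathcal E$, then

$$\|Y1_{\mathcal E}\|\le C\sqrt{p\log(1/p)}\,\|Y\|,\qquad\|PX\|\le C\sqrt{p\log(1/p)}\,\|X\|. \tag{8}$$

The first bound follows from the Gaussian tail, and the second follows from the first by duality.

A *$\tau$-spike* is a unit vector $b\perp\mathcal G$ within distance $\tau$ of a variable that vanishes outside an event of probability at most $\tau^2$. If $X\ne0$ and $\Pr(X\ne0)\le\tau^4$ with $\tau$ small, then by (8) the normalization of $X-PX$ is a $\tau$-spike within $\tau$ of $X/\|X\|$.

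A spike passes through a threshold almost unchanged. For all $a\in\mathbb R$ and $Y\in\mathcal H$,

$$\|\eta(ab+Y;\theta)-ab-\eta(Y;\theta)\|\le\tau(|a|+2\theta). \tag{9}$$

Indeed, the variable on the left is the difference between the clipped values of $Y$ and of $ab+Y$. Hölder's inequality also gives

$$|\langle b,Y\rangle|\le C\min\big(\tau\|Y\|_\infty,\ \sqrt\tau\,\|Y\|_4\big). \tag{10}$$

#### 2) First phase: creating a spike

This is the only place where $c<c_*$ is used.

**Lemma 2.** One can compute in polynomial time a schedule of length $O(\log(1/\tau))$ whose final state is $H(b+O(\tau))$, where $b$ is a $\tau$-spike and $H\ge1/\tau$. Polynomially many digits of $H$ can be computed in polynomial time.

*Proof.* After $j-1$ zero thresholds, the argument of the next threshold is

$$u=\sum_{i<j}B^ih=(I-B^j)x_0+c^{-1}\sigma_\omega\sum_{i<j}B^i\zeta.$$

The vectors $\ell^ix_0/\sqrt\rho$ and $\ell^i\zeta$, $i\ge0$, are orthonormal. Each of the two families spans an invariant subspace on which $W$ is an explicit tridiagonal matrix.

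For the first family, the diagonal is $1,\,1+1/\delta,\,1+1/\delta,\dots$ and the off-diagonal entries equal $\delta^{-1/2}$. The spectrum of this matrix contains $2c_*$, and $x_0$ is a cyclic vector. Since $2c_*/c-1>1$, the norm $\|B^jx_0\|$ grows exponentially in $j$. So does $\|u\|$.

The variable $u$ is a multiple of $x_0$ plus an independent Gaussian. Its law is thus a mixture of two centered normal laws with computable variances. The larger variance $\bar\sigma^2\ge\|u\|^2$ has weight $\rho$.

Let $k=\log_2(1/\tau)$, and take a rational threshold $\theta\in[3\bar\sigma\sqrt k,\,4\bar\sigma\sqrt k]$. Then $\Pr(|u|>\theta)\le\tau^4$, and $H:=\|\eta(u;\theta)\|\ge\bar\sigma\,2^{-O(k)}$. Some $j=O(k)$ gives $H\ge2^k$. Finally, $H$ has a closed form in terms of the error function. $\square$

All our schedules begin with this same phase and continue for $O(m^7)$ further stages, a number independent of $C_1$. From now on we measure states and thresholds in units of $H$. The source term becomes $h/H=O(\tau)$.

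Each stage is $\mu$-Lipschitz. Up to a negligible error, the state therefore follows the iteration $X\mapsto\eta(BX;\theta)$ started at $b$. Rounding the thresholds to rationals within $\tau$ also has a negligible effect. We analyze this iteration without rounding.

#### 3) Second phase: computing a Gaussian minimum

A *round* consists of two stages with thresholds $0$ and $\gamma^{s+1}\vartheta_s$. After dividing the state at the start of round $s$ by $\gamma^s$, we obtain

$$X^0=b,\qquad U^s=(I+V)X^s,\qquad X^{s+1}=\eta(U^s;\vartheta_s). \tag{11}$$

Let $g=Vb$. By (7), $g\sim\mathcal N(0,\nu^2)$. Let $\varphi$ be its density, and put

$$L=m^3,\qquad\kappa=\varphi(L)=e^{-\Theta(m^6)},\qquad\Delta=\kappa^{2/3}.$$

The letter $\Lambda$ stands for any factor of size $2^{O(m^2)}$. Negligible terms are smaller than every fixed power of $\kappa$.

Concatenate the $n+1$ cyclic shifts of $(0,1,\dots,n)$, which we call *blocks*, into a word $i_0,\dots,i_{J-1}$. Put $T=2J=2(n+1)^2$. Define base thresholds and tail averages by

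$$\bar\vartheta_{2j}=L-\frac{i_j}{nL},\qquad\bar\vartheta_{2j+1}=L+\frac{i_j}{nL},\qquad\operatorname{av}_r(y)=\frac1{T-r}\sum_{s=r}^{T-1}y_s.$$

Given $d\in[0,1]^T$, let $\epsilon_s=(T-s)d_s-(T-s-1)d_{s+1}$, so that $\operatorname{av}_r(\epsilon)=d_r$. We run (11) with

$$\vartheta_s=\bar\vartheta_s+\sqrt\kappa\,\epsilon_s\quad(s<T),\qquad\vartheta_T=\tau^{-1/2}.$$

Let $S(d)=\|X^{T+1}\|$. Let $S'(d)$ be the same quantity when $\vartheta_{T-1}$ is raised by $\Delta$.

We next identify the Gaussian noise in this run. Put

$$F_*=\eta(g;L),\qquad F_i=\eta\big(g;L-i/(nL)\big)-F_*\quad(0\le i\le n).$$

By induction, the recursion $f^0=0$, $f^{s+1}=\eta(g+f^s;\bar\vartheta_s)$ has the solution

$$f^{2j}=2jF_*,\qquad f^{2j+1}=(2j+1)F_*+F_{i_j}.$$

For $i\in\{*,0,\dots,n\}$, let $\sqrt\kappa\,Z_i$ be the component of $V(F_i-PF_i)$ orthogonal to $g$. The $Z_i$ are jointly Gaussian and independent of $g$. They do not depend on $d$, and $Z_0=0$.

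By (7), the removed component is $\langle F_i,b\rangle g$, which is negligible by (10). Since $F_i$ is a function of $g$, integration by parts shows that $PF_i$ is $g$ times a number of size $O(\kappa)$. Also $Vg\in\mathbb Rb+\mathcal G$, because $B$ preserves the span of $b,\ell b,\ell^2b,\dots$. Consequently

$$VF_i-\sqrt\kappa Z_i\in\mathbb Rb+\mathcal G,\qquad\|VF_i-\sqrt\kappa Z_i\|=O(\kappa), \tag{12}$$

and $\kappa\langle Z_i,Z_{i'}\rangle=\nu^2\langle F_i,F_{i'}\rangle+O(\kappa^2)$.

Consider a combination $y_*F_*+\sum_{i\ge1}y_iF_i$ as a function of $g$. Its slope is $y_*$ on $[L,L+1/L]$, and $y_i+\dots+y_n$ on $[L-\frac i{nL},L-\frac{i-1}{nL}]$. On these intervals $\varphi$ is comparable to $\kappa$. The squared norm of the combination is therefore at least $\kappa m^{-C}|y|^2$. Since also $\|F_i\|^2\le C\kappa$,

$$m^{-C}I\preceq\operatorname{Cov}(Z_*,Z_1,\dots,Z_n)\preceq m^CI. \tag{13}$$

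Finally, set $w^{2j}=2jZ_*$ and $w^{2j+1}=(2j+1)Z_*+Z_{i_j}$, and define

$$\Xi(d)=\min_{0\le r<T}\big\{\kappa^{-1/2}\operatorname{av}_r(\bar\vartheta-L)+d_r-\operatorname{av}_r(w)\big\}. \tag{14}$$

The first term in braces is zero for even $r$ and nonnegative for odd $r$. Hence $|\Xi|\le1+\max_s|w^s|$.

**Lemma 3.** Both $S(d)$ and $S'(d)$ equal $1+O(\Lambda\kappa)$, and

$$\frac{S(d)-S'(d)}{\Delta}=2\nu^2\kappa-2L\kappa^{3/2}\,\mathbb E\,\Xi(d)+O(\Lambda\kappa^{5/3}).$$

*Proof.* (i) *An approximate orbit.* Define

$$\tilde x^0=0,\qquad\tilde u^s=g+\tilde x^s+\sqrt\kappa\,w^s,\qquad\tilde x^{s+1}=\eta(\tilde u^s;\vartheta_s).$$

By (13), the event $\mathcal E_0=\{\max_s|w^s|>2^m\}$ has probability at most $\kappa^{10}$. The event $\mathcal E_1=\mathcal E_0\cup\{|g|>L-2/L\}$ has probability $O(\kappa)$. Outside $\mathcal E_1$ we have $\tilde x^s=f^s=0$ and $|\tilde u^s|\le\vartheta_s-1/(2L)$. Everywhere,

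$$|\tilde x^s-f^s|\le\sqrt\kappa\sum_{r<s}(|w^r|+|\epsilon_r|)\qquad(s\le T).$$

Thus (8) gives $\|\tilde x^s-f^s\|\le\Lambda\kappa$ and $\|P(\tilde x^s-f^s)\|\le\Lambda\kappa^{3/2}$. By (7), $V(\tilde x^s-f^s)$ is an element of $\mathcal G$ of norm at most $\Lambda\kappa$, plus $O(\Lambda\kappa^{3/2})$.

Combine this with (12) and $Vb=g$. We obtain numbers $a_0=1$ and $a_s=1+O(\Lambda\kappa)$, and variables $\Gamma_s\in\mathcal G$ of norm at most $\Lambda\kappa$, such that

$$(I+V)(a_sb+\tilde x^s)=a_{s+1}b+\tilde u^s+\Gamma_s+O(\Lambda\kappa^{3/2})\qquad(s\le T).$$

The difference $\eta(\tilde u^s+\Gamma_s;\vartheta_s)-\tilde x^{s+1}$ is bounded by $|\Gamma_s|$. It vanishes outside $\mathcal E_1\cup\{|\Gamma_s|>1/(2L)\}$, an event of probability $O(\kappa)$. By (8), its norm is at most $\Lambda\kappa^{3/2}$.

Together with (9), this shows that $a_sb+\tilde x^s$ satisfies (11) with an error of at most $\Lambda\kappa^{3/2}$ per round. Errors are amplified by at most $2^{O(T)}=\Lambda$. Hence

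$$U^s=a_{s+1}b+\tilde u^s+\Gamma_s+O(\Lambda\kappa^{3/2})\qquad(s\le T). \tag{15}$$

The argument also covers the run with $\vartheta_{T-1}$ raised, since $\Delta\le\sqrt\kappa$.

(ii) *The last round.* We have $\|\tilde u^T+\Gamma_T\|_4\le\Lambda$. By (5), (9) and (15),

$$X^{T+1}=a_{T+1}b+O(\Lambda\kappa^{3/2}).$$

This proves the first claim. It also gives $\|X^{T+1}\|=\langle b,X^{T+1}\rangle+O(\Lambda\kappa^3)$, because the component orthogonal to $b$ enters the norm quadratically.

Since $|U^T-X^{T+1}|\le\tau^{-1/2}$, (10) lets us replace $\langle b,X^{T+1}\rangle$ by $\langle b,U^T\rangle=\langle b+g,X^T\rangle$, with negligible error.

The values of $X^T$ in the two runs differ by $\Delta\,\psi(U^{T-1})$. Here $\psi$ is odd, vanishes on $[0,\vartheta_{T-1}]$, equals one beyond $\vartheta_{T-1}+\Delta$, and is linear in between. Using (10) again,

$$\frac{S(d)-S'(d)}\Delta=\mathbb E[g\,\psi(U^{T-1})]+O(\Lambda\kappa^{7/3}). \tag{16}$$

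(iii) *Evaluation.* By (15),

$$\Pr\big(|U^{T-1}-\tilde u^{T-1}|>\Delta\big)\le\Lambda\kappa^3/\Delta^2=\Lambda\kappa^{5/3}.$$

Here we used the definition of a spike for $b$, the Gaussian tail for $\Gamma_{T-1}$, and Chebyshev's inequality for the remainder. By (8), this event and $\mathcal E_0$ contribute $O(\Lambda\kappa^{5/3})$ to (16). We work outside them.

Suppose $g\ge0$. Then $\tilde u^s\ge-1$ for all $s$, so $\tilde x^{s+1}=\max(\tilde u^s-\vartheta_s,0)$. This is Lindley's recursion [21], and unrolling it gives

$$\tilde u^{T-1}-\vartheta_{T-1}=\max_{0\le r<T}\ \sum_{s=r}^{T-1}\big(g+\sqrt\kappa\,w^s-\vartheta_s\big).$$

The right side has the same sign as $g-L-\sqrt\kappa\,\Xi$, and at least the same absolute value. Therefore $\psi(U^{T-1})=1\{g>L+\sqrt\kappa\,\Xi\}$ unless $|g-L-\sqrt\kappa\,\Xi|\le2\Delta$. Since $g$ is independent of $\Xi$, this exception has probability $O(\kappa\Delta)$.

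The case $g<0$ is symmetric under $(g,Z)\mapsto(-g,-Z)$. Since $\mathbb E[g1\{g>x\}]=\nu^2\varphi(x)$, we obtain

$$\mathbb E[g\,\psi(U^{T-1})]=2\nu^2\,\mathbb E\,\varphi(L+\sqrt\kappa\,\Xi)+O(\Lambda\kappa^{5/3}).$$

A Taylor expansion with $\nu^2\varphi'(L)=-L\kappa$, whose remainder is $O(\Lambda\kappa^2)$, finishes the proof. $\square$

#### 4) Reading off the volume

**Lemma 4.** One can compute four vectors $d$ such that the values of $\mathbb E\,\Xi(d)$, known within $2^{-m^5}$, determine $\operatorname{vol}(Q_R)$ in polynomial time.

*Proof.* Put $\bar Z=(n+1)^{-1}\sum_{i=0}^nZ_i$ and $Y_i=Z_i-\bar Z$, so that $-Y_0=Y_1+\dots+Y_n$. The vector $(Z_*,Y_1,\dots,Y_n)$ satisfies bounds of the form (13). Let $\varphi_0\ge m^{-Cm}$ be its density at the origin. With $\Sigma_j=\sum_{j'\ge j}Y_{i_{j'}}$,

$$\operatorname{av}_{2j}(w)=\Big(j+\frac{T-1}2\Big)Z_*+\frac{\bar Z}2+\frac{\Sigma_j}{T-2j}.$$

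Every complete block contributes zero to $\Sigma_j$. Let $j_0=n+1$ be the start of the second block, and let $\lambda=2^{-m^3}$. For $z\in[0,\lambda^3]$, choose $d$ as follows, with all other entries equal to one.

| Position $j$ | $\Sigma_j$ | $d_{2j}$ |
|---|---|---|
| $j_0$ | $0$ | $z$ |
| $0$ and $2j_0$ | $0$ | $(n+1)\lambda^2$ |
| last in the block ending with $i\ge1$ | $Y_i$ | $\lambda q_i/(T-2j)$ |
| second in the block starting with $i\ge1$ | $-Y_i$ | $0$ |
| second in the block starting with $0$ | $Y_1+\dots+Y_n$ | $\lambda R/(T-2j)$ |

These positions are distinct because $n\ge2$.

The derivative of $\mathbb E\,\Xi$ with respect to $z$ is the probability that $r=2j_0$ attains the minimum in (14). Comparison with $r=2j$ gives the condition

$$(j-j_0)Z_*+\frac{\Sigma_j}{T-2j}\le d_{2j}-z.$$

The second row of the table says that $|Z_*|\le\lambda^2-z/(n+1)$. Given this, the last three rows say that $(Y_1,\dots,Y_n)/\lambda$ lies in $Q_R$ with each inequality shifted by $O(m^4\lambda)$.

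On this set, all the $w^s$ are $O(m^C2^m\lambda)$. The comparisons with $d_r=1$ then hold automatically, and the density is $\varphi_0(1+O(\lambda))$.

The polytope $Q_R$ contains the standard simplex $Q_1$, and hence a ball of radius $1/(2n)$. The shifted polytope therefore lies between two dilates of $Q_R$ with ratios $1\pm O(m^5\lambda)$. Integrating over $z$ gives

$$\mathbb E\,\Xi\big|_{z=\lambda^3}-\mathbb E\,\Xi\big|_{z=0}=2\varphi_0\lambda^{n+5}\operatorname{vol}(Q_R)\,\big(1+O(m^6\lambda)\big).$$

This quantity is at least $2^{-O(m^4)}$. Divide it by the same quantity for $R=1$. Since $\operatorname{vol}(Q_1)=1/n!$, we obtain $n!\operatorname{vol}(Q_R)$ with relative error $O(m^6\lambda)$. By inclusion–exclusion,

$$n!\operatorname{vol}(Q_R)=\sum_{I\subseteq\{1,\dots,n\}}(-1)^{|I|}\max\Big(R-\sum_{i\in I}q_i,\,0\Big)^n.$$

This is an integer, and it is at most $R^n\le2^{m^2}$. Rounding recovers it exactly. $\square$

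By Lemma 3, knowing $S(d)$ and $S'(d)$ within $O(\kappa^3)$ gives $\mathbb E\,\Xi(d)$ within $\Lambda\kappa^{1/6}\le2^{-m^5}$. It remains to obtain this precision from a crude oracle.

#### 5) Third phase: amplification

Let $S=\|X^{T+1}\|\in[1/2,2]$ be one of the eight numbers needed. Chebyshev's inequality gives

$$\Pr(X^{T+1}\ne0)\le\tau\|U^T\|^2\le\tau^{4/5}.$$

So $X^{T+1}=Sb'$ up to a negligible error, where $b'$ is a $\tau^{1/5}$-spike. We continue in units of $H\gamma^{T+1}$. Put $\chi=\ell b'$, a standard normal variable.

Consider a state $ab'$ and a *cycle* of two stages with thresholds $\beta_1\bar a$ and $\tau^{-1/10}$, where $0<a,\bar a\le2^{O(m^7)}$. By (9), the first stage gives, up to a negligible error,

$$a\beta_0b'+Y,\qquad Y=-\beta_1\eta(a\chi;\bar a).$$

Let $p=\Pr(|a\chi|>\bar a)$. Integration by parts gives $PY=-\beta_1ap\,\chi$, and hence $\ell^*Y=-\beta_1ap\,b'$. Therefore

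$$B(a\beta_0b'+Y)=a(\beta_0^2+\beta_1^2p)\,b'+Y',$$

where $Y'$ is $\beta_0Y$ plus a Gaussian and $\|Y'\|_4\le Ca$. By (5) and (9), the second threshold removes $Y'$. Up to a negligible error, the cycle thus acts as

$$ab'\mapsto a\,\phi(a/\bar a)\,b',\qquad\phi(x)=\beta_0^2+\beta_1^2\Pr(|\chi|>1/x).$$

Given a test value $\bar a_0\in[1/2,2]$, run $m^7$ cycles with $\bar a_j=\bar a_0\phi(1)^j$. Define $a_0=S$ and $a_{j+1}=a_j\phi(a_j/\bar a_j)$. Since $\phi\le\gamma$, all these numbers are at most $2^{O(m^7)}$. Errors grow by a factor of at most $\mu^{2m^7}$, so the state after $j$ cycles is $a_jb'$ up to a negligible error.

The function $\phi$ is increasing and $\phi'(1)>0$. Hence $y_j=\log(a_j/\bar a_j)$ keeps its sign and satisfies

$$|y_{j+1}|\ge|y_j|+c_0\min(1,|y_j|)$$

for a constant $c_0>0$. If $|S-\bar a_0|\ge\kappa^3$, then $|y_j|\ge1$ after $O(m^6)$ cycles, and $|y_{m^7}|\ge c_0m^7/2$.

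Return to the original units and put $\bar S=H\gamma^{T+1}\bar a_{m^7}$, a number we can compute. Choose $C_1$ so large that $\bar S\ge e^{c_0m^7}$ and the accumulated error is below $\bar Se^{-c_0m^7}$. Since $\big|\sigma_t-\|x^t\|\big|\le1$, we get

$$\begin{aligned}S\ge\bar a_0+\kappa^3&\ \Longrightarrow\ 1+\sigma_t^2\ge\bar S^2e^{c_0m^7/2},\\ S\le\bar a_0-\kappa^3&\ \Longrightarrow\ 1+\sigma_t^2\le\bar S^2e^{-c_0m^7/2}.\end{aligned}$$

The whole schedule is computable in polynomial time and has length $t\le C_3m^7$ for a constant $C_3$. Take $\alpha=c_0/(2C_3)$, so that $2^{\alpha t}<e^{c_0m^7/2}$.

If the oracle's answer exceeds $\bar S^2$, then $S>\bar a_0-\kappa^3$. Otherwise $S<\bar a_0+\kappa^3$. Bisection on $\bar a_0$ therefore finds $S$ within $O(\kappa^3)$ using $O(m^6)$ queries. Lemmas 3 and 4 then give $\operatorname{vol}(Q_R)$, which completes the proof. $\square$
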